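# The Overhead of Memoryless Priority Scheduling in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much control overhead a wireless network of $N$ links needs in order to obtain the throughput of static-priority scheduling. We consider *memoryless* protocols. In each slot, links contend by carrier sensing for $M$ mini-slots and may read $B$ globally shared bits, but they use neither queue lengths nor past slots. For every fixed $0<\theta<1/e$, an overhead of $M+B=(1+o(1))\log_2\log_2N$ is sufficient, and in the worst case necessary, to support a fraction $\theta$ of the static-priority region of Li and Negi. The protocol that attains this bound uses no shared bits, and a link that knows $N$ and its own rate can learn its priority from acknowledgments alone. Going further is exponentially more expensive: for fixed $k\ge3$, any fixed efficiency above $2/k$ on networks of prioritized interference degree at most $k$ requires worst-case overhead $\Omega(\log N)$. Finally, given a precomputed list of schedules, $O(\log N)$ mini-slots and no shared bits support any fixed fraction below one of the optimal region.

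## I. Introduction

A distributed wireless scheduler spends part of every time slot deciding which links may transmit. The trade-off between this overhead and throughput is a basic question in medium access. Max-weight scheduling [3] is throughput optimal, but it solves an NP-hard problem in each slot. Adaptive CSMA [4], [5] is throughput optimal with little signaling, but it relies on a network state that may converge very slowly, and low delay is hard to obtain in general [6]. The algorithms of [8], [9] need only a constant number of contention mini-slots. Their guarantees approach that of arbitrary maximal scheduling [7], which can be as small as order $1/N$ for $N$ links.

Li and Negi [1] showed that static priorities give a much better guarantee. They described a region $\Lambda_{\mathsf{sp}}$ of rates that some priority order stabilizes. It contains a fraction $1/\Delta_{\mathsf{sp}}$ of the optimal region, where $\Delta_{\mathsf{sp}}$ is the prioritized interference degree, also known as the inductive independence number [10]. However, their implementation uses one mini-slot per priority, and hence up to $N$ mini-slots. They left open the trade-off between throughput and overhead, and in particular the number of distinct priorities needed.

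In this paper, we study this trade-off over all *memoryless* carrier-sensing protocols, which use neither queue lengths nor the outcomes of past slots. Such protocols may be randomized, may use links as relays, and may be tailored to the topology and the rates. They may also use a global coordination variable, such as the frame position in TDMA, whose bits we count as overhead. We obtain four results.

1. With $L$ randomized priorities, a fraction $N^{-1/L}/(2e)$ of $\Lambda_{\mathsf{sp}}$ can be supported. For protocols that simply compare priorities, this is optimal up to a logarithmic factor. Any fixed fraction below $1/e$ can be supported with $\log_2\log_2N+O(1)$ mini-slots.
2. No memoryless protocol does asymptotically better. In the worst case, any fixed positive fraction of $\Lambda_{\mathsf{sp}}$ requires overhead $(1-o(1))\log_2\log_2N$.
3. For fixed $k\ge3$, any fixed efficiency above $2/k$ on networks with $\Delta_{\mathsf{sp}}\le k$ requires worst-case overhead $\Omega(\log N)$.
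4. Given precomputed schedules, $O(\varepsilon^{-1}\log(N/\varepsilon))$ mini-slots support a fraction $1-\varepsilon$ of the optimal region, without a coordination variable.

Thus $1/\Delta_{\mathsf{sp}}$, introduced as the guarantee of one scheduler, is up to a constant factor the efficiency at which the overhead of all memoryless protocols jumps from $\log\log N$ to $\log N$. We locate the jump between $1/(e\Delta_{\mathsf{sp}})$ and $2/\Delta_{\mathsf{sp}}$, and do not determine the exact constant.

Several of our tools come from earlier work. The sensing model is the beeping model [11], and binary countdown goes back to [12]. Our priority assignment is a weighted, randomized version of the layering of Barenboim and Elkin [13]. The second result combines a cut-and-paste argument with the deletion method of Erdős [14]. The network in the third result uses the labeled-edge conflict graph found in [15], the sparse line graphs of [16], and an edge order suggested by [17]. The fourth result combines random shifts [18] with beep waves [19].

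The closest work on the last two results is that of Balliu, Kuhn and Olivetti [20]. They compute near-optimal fractional colorings in $O(\varepsilon^{-1}\log N)$ rounds of unbounded messages, and give a matching lower bound for nodes that do not know the topology. Our protocols use only busy tones, and our lower bounds hold even when every link knows the whole network.

Section II gives the model. Section III presents the priority assignment, Section IV treats general protocols, and Section V concludes. The proofs are in the appendices.

## II. System Model

In this section, we define the network, the protocols and the performance metrics. Throughout, $\log$ has base 2 and $N\ge2$.

### A. Network Model

A single-hop network is described by an interference graph $\mathcal G$ on a set $\mathcal V$ of $N$ links. Let $\mathcal N_i$ be the set of neighbors of link $i$. Time is slotted, and a link *succeeds* in a slot if it transmits and none of its neighbors does. The optimal region $\Lambda_{\mathsf{opt}}$ is the convex hull of the indicator vectors of the independent sets of $\mathcal G$. We write $\lambda(S)=\sum_{i\in S}\lambda_i$.

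For a priority order $\boldsymbol p$, let $\mathcal S_i^{\boldsymbol p}$ be the set of higher-priority neighbors of $i$. Following [1], define

$$\Lambda_{\mathsf{sp}}=\bigcup_{\boldsymbol p}\{\boldsymbol\lambda\in\mathbb R_+^N:\ \lambda_i+\lambda(\mathcal S_i^{\boldsymbol p})\le1\ \text{ for all } i\}.\tag{1}$$

Let $\Delta_{\mathsf{sp}}$ be the least $k$ such that, for some $\boldsymbol p$, no set $\{i\}\cup\mathcal S_i^{\boldsymbol p}$ contains more than $k$ independent links. It follows from the definitions that $\Lambda_{\mathsf{opt}}/\Delta_{\mathsf{sp}}\subseteq\Lambda_{\mathsf{sp}}$ [1, Corollary 1].

### B. Memoryless Contention Protocols

A *memoryless protocol* with integer parameters $M,B\ge0$ runs as follows in each slot.

1. All links learn a random coordination variable $Z$ that takes at most $2^B$ values. Each link $i$ draws a private random variable $\omega_i$. All these variables are independent.
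2. In each of $M$ mini-slots, every link either sends a busy tone or listens. A listener learns whether at least one of its neighbors sends a tone.
3. Every link decides whether to transmit data.

Each action of link $i$ is an arbitrary function of $Z$, $\omega_i$ and what $i$ has heard in the current slot. These functions may differ between links, and may be designed with full knowledge of $\mathcal G$ and the rates.

Priorities correspond to a special case, which we call an *elimination protocol*. Here $B=0$, and there is a set of $L$ binary codewords of length $M$, ordered lexicographically. Each link independently abstains or picks a codeword, according to its own distribution. It sends a tone on each 1, listens on each 0, and quits as soon as it hears a tone. The survivors transmit.

The codewords are the distinct priorities. Ordinary *back-off* uses the codewords $0^t1^{M-t}$, so that $L\le M+1$. *Binary countdown* uses all binary words, so that $\lceil\log L\rceil$ mini-slots suffice. The following property holds on any interference graph.

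**Lemma 1.** *In an elimination protocol, a link that is still contending can hear a tone only from a neighbor with a larger codeword. A link whose codeword is larger than those of all its non-abstaining neighbors succeeds.*

*Proof:* See Appendix A.

### C. Performance Metrics

*1) Supported Rates:* A protocol *supports* $\boldsymbol\lambda$ if every link $i$ succeeds with probability at least $\lambda_i$. To support a region means to support each of its points, possibly with different protocols.

Links run the protocol even when their queues are empty. Independent repetitions therefore give each link i.i.d. service opportunities, and link $i$ is rate stable at any arrival rate up to $\lambda_i$, whatever the other traffic is. Our lower bounds also cover protocols in which empty links stay silent, provided that the rates are guaranteed when all links are backlogged.

*2) Overhead:* The *overhead* of a protocol is $M+B$. Two known schemes serve as benchmarks.

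The first is static priority. Let $\boldsymbol\lambda$ satisfy (1) for an order $\boldsymbol p$, and run back-off in that order. If link $i$ finds the channel free with probability $f_i$, let it contend with probability $\lambda_i/f_i$, or never if $\lambda_i=0$. By induction, $f_i\ge1-\lambda(\mathcal S_i^{\boldsymbol p})\ge\lambda_i$. Hence $N$ mini-slots support $\Lambda_{\mathsf{sp}}$.

The second is time sharing. By Carathéodory's theorem, every point of $\Lambda_{\mathsf{opt}}$ is a mixture of $N+1$ independent sets, as used in [2]. Hence $B=\lceil\log(N+1)\rceil$ shared bits support $\Lambda_{\mathsf{opt}}$.

For $\theta>0$, let $W_\theta(N)$ be the least overhead that supports

$$\min\{1,\theta/\Delta_{\mathsf{sp}}\}\,\Lambda_{\mathsf{opt}}$$

on every network with at most $N$ links. The value $\theta=1$ corresponds to the efficiency guarantee of [1].

## III. Priority Assignment

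In this section, we show that few priorities suffice. We begin with an offline assignment, then prove its tightness, and finally give an online version.

### A. An Offline Assignment

Fix an integer $w\ge1$ and a threshold $C>0$. Each link has an integer *base* $b_i\ge0$. In every slot it draws a *level* $\ell_i$ uniformly from $\{b_i,\dots,b_i+w-1\}$. Independently, it contends with probability $q_i=1-e^{-\lambda_i/C}$, using the binary expansion of $\ell_i$ as its codeword. Define its *load* as

$$\rho_i(\boldsymbol b)=\lambda_i+\sum_{j\in\mathcal N_i}\lambda_j\Pr(\ell_j\ge\ell_i).\tag{2}$$

Note that $\rho_i$ is nondecreasing in $b_j$ for every $j\ne i$.

**Lemma 2.** *If $\rho_i(\boldsymbol b)\le C$, then link $i$ succeeds with probability at least $\lambda_i/(eC)$.*

*Proof:* See Appendix B.

It is therefore enough to bring every load down to $C$.

> **Algorithm 1: Base Assignment**
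>
> 1. Set $b_i=0$ for every link.
> 2. While some link $i$ has $\rho_i(\boldsymbol b)>C$, increase $b_i$ by one.
> 3. Return $\boldsymbol b$.

The idea of the analysis is that, inside any set of links, (1) bounds the rate-weighted average load. Hence the total rate of the links with base at least $t$ decays geometrically in $t$.

**Lemma 3.** *Let $\boldsymbol\lambda\in\Lambda_{\mathsf{sp}}$ and $\kappa=\min\{2,1+3/w\}$. Let $m\ge0$ be an integer with $(C/\kappa)^m\ge N/C$. Then all bases stay at most $mw$ in every run of Algorithm 1. In particular, the algorithm terminates and uses at most $(m+1)w$ levels.*

*Proof:* See Appendix C.

**Theorem 1.** *On any network, let $\boldsymbol\lambda\in\Lambda_{\mathsf{sp}}$.*

*(a) For every integer $L\ge1$, an elimination protocol with $L$ codewords and $\lceil\log L\rceil$ mini-slots supports $\boldsymbol\lambda/(2eN^{1/L})$.*

*(b) For every $0<\varepsilon\le1$, an elimination protocol with $O(\varepsilon^{-2}\log N)$ codewords and $\log\log N+2\log(1/\varepsilon)+O(1)$ mini-slots supports $\boldsymbol\lambda/((1+\varepsilon)e)$.*

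*Proof:* See Appendix D.

### B. Number of Distinct Priorities

We next show that the exponent $1/L$ cannot be improved, even on trees. On a tree $\Delta_{\mathsf{sp}}=1$, and the uniform rate $1/2$ lies in $\Lambda_{\mathsf{sp}}$.

**Theorem 2.** *Let $L\ge1$ and $d\ge3$. Let $\mathcal G$ be the complete $d$-ary tree of depth $L$, which has fewer than $2d^L$ links. If an elimination protocol with at most $L$ codewords supports the uniform rate $\theta/2$, then $\theta\le4(\ln d)/d$.*

*Proof:* See Appendix E.

Taking a fixed $d$ with $4(\ln d)/d<\theta$, and using Theorem 1(b), we obtain the following.

**Corollary 1.** *Fix $0<\theta<1/e$. For elimination protocols to support $\theta\Lambda_{\mathsf{sp}}$ on all networks with at most $N$ links, $\Theta(\log N)$ distinct priorities are necessary and sufficient. This takes $\Theta(\log N)$ mini-slots with back-off, and $\log\log N\pm O(1)$ with binary countdown.*

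### C. Online Priority Assignment

The loads in (2) need not be computed. By Lemma 2, a link that succeeds too rarely can infer that its load exceeds $C$.

Choose $w,C,m$ as in Lemma 3, and let $L=(m+1)w$ and $0<\delta<1$. All bases start at zero. Link $i$ counts the slots $n$ and its successes $S$ since its base last changed. It raises an *alarm* when

$$S<\frac{n\lambda_i}{eC}-\sqrt{\frac n2\ln\frac{2n^2NL}{\delta}}.\tag{3}$$

On an alarm it increases $b_i$ by one, unless $b_i=mw$. A link needs only the common parameters, its own rate and its own acknowledgments.

**Theorem 3.** *Let $\boldsymbol\lambda\in\Lambda_{\mathsf{sp}}$. With probability at least $1-\delta$, every link $i$ raises fewer than $L$ alarms in total and has long-run success rate at least $\lambda_i/(eC)$.*

*Proof:* See Appendix F.

Memory is used here only to learn the bases. After the last alarm, the links run a fixed elimination protocol.

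## IV. General Contention Protocols

Theorem 2 does not extend to general protocols, since one shared bit serves any tree at rate $1/2$. A general protocol may also relay tones, or resolve conflicts in a way that follows no order. In this section, we bound what such freedom can achieve.

### A. Lower Bound on Overhead

**Theorem 4.** *For every integer $W\ge1$ and every $0<\theta\le1$, there is a network with*

$$\log N=O\big(W2^W(W+\log(1/\theta))\big)$$

*and a rate vector in $(\theta/\Delta_{\mathsf{sp}})\Lambda_{\mathsf{opt}}\subseteq\theta\Lambda_{\mathsf{sp}}$ that no memoryless protocol of overhead at most $W$ supports. The implied constant is absolute.*

The intuition is as follows. Apart from its private randomness, a link sees one of at most $2^W$ patterns. We build a network with $2^W+1$ layers of rapidly growing size. Two layers must then succeed on the same pattern. A link in the smaller layer has many neighbors in the larger one that do not notice its tones, and one of them almost always collides with it. In these networks $\Delta_{\mathsf{sp}}=O(\log^3N)$. We do not claim the bound for constant $\Delta_{\mathsf{sp}}$.

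*Proof:* See Appendix G.

### B. Scheduling Efficiency

We next show that more than twice the efficiency guarantee of static priorities requires logarithmic overhead.

**Theorem 5.** *Fix an integer $k\ge3$ and $\gamma\in(2/k,1]$. For every sufficiently large $N$, there is a network with at most $N$ links and $\Delta_{\mathsf{sp}}\le k$, and a rate vector in $\gamma\Lambda_{\mathsf{opt}}$, such that every memoryless protocol supporting it has*

$$M+B\ge\frac{\log N}{4\log(2k)}-O_{k,\gamma}(1).$$

*This remains true if neighbors may exchange arbitrary messages in each mini-slot.*

*Proof:* See Appendix H.

Together, these results give the two regimes of the trade-off.

**Corollary 2.** *For fixed $0<\theta<1/e$,*

$$\log\log N-2\log\log\log N-O(1)\le W_\theta(N)\le\log\log N+O(1).$$

*The same bounds hold for the overhead needed to support $\theta\Lambda_{\mathsf{sp}}$. For fixed $\theta>2$, we have $W_\theta(N)=\Theta(\log N)$.*

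*Proof:* The upper bounds follow from Theorem 1(b) and from time sharing. By Theorem 4, there is a constant $c_\theta$ such that overhead $W\ge1$ is insufficient whenever $c_\theta W^22^W\le\log N$. This gives the first lower bound. For the second, apply Theorem 5 with $k=3$ and $\gamma=\min\{1,\theta/3\}$. ∎

### C. Distributed Implementation of Optimal Scheduling

Time sharing matches the order of Theorem 5, but it needs a variable known to the entire network. Our last result replaces that variable by local carrier sensing, regardless of the network diameter.

**Theorem 6.** *For every network, every $\boldsymbol\lambda\in\Lambda_{\mathsf{opt}}$ and every $0<\varepsilon<1$, a memoryless protocol with $B=0$ and $M=O(\varepsilon^{-1}\log(N/\varepsilon))$ supports $(1-\varepsilon)\boldsymbol\lambda$.*

Each link proposes a random schedule at a random time, and early proposals spread as waves of tones. With probability at least $1-\varepsilon$, a given link and all its neighbors adopt the same proposal.

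*Proof:* See Appendix I.

The protocol needs a precomputed decomposition of $\boldsymbol\lambda$ into independent sets. Finding one is NP-hard in general, and Theorem 6 concerns only the overhead per slot.

## V. Conclusion

For memoryless protocols, a fixed positive fraction below $1/e$ of the static-priority region costs $(1+o(1))\log\log N$ overhead in the worst case. Efficiency $\theta/\Delta_{\mathsf{sp}}$ with fixed $\theta>2$ costs $\Omega(\log N)$, and that order already suffices for nearly optimal throughput. It remains open where in $[1/e,2]$ the transition occurs, and whether general protocols can beat $\log\log N$ when $\Delta_{\mathsf{sp}}$ is constant. The lower bounds do not apply to schedulers that carry state between slots, such as adaptive CSMA.

## Appendix A: Proof of Lemma 1

Suppose that two neighbors are both still contending when mini-slot $t$ begins. Their codewords agree in the first $t-1$ positions, since at the first disagreement the link holding 0 would have quit. If one hears the other in mini-slot $t$, the sender therefore has the larger codeword.

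For the same reason, two neighboring survivors have equal codewords. A link whose codeword exceeds those of all its neighbors thus survives, and none of its neighbors does. ∎

## Appendix B: Proof of Lemma 2

By Lemma 1, link $i$ succeeds if it contends and every neighbor $j$ with $\ell_j\ge\ell_i$ abstains. Conditioning on the levels and using Jensen's inequality, this has probability

$$q_i\,\mathbb E\exp\Big(-\frac1C\sum_{j\in\mathcal N_i}\lambda_j\mathbf 1_{\{\ell_j\ge\ell_i\}}\Big)\ge q_i\,e^{-(\rho_i-\lambda_i)/C}\ge\frac{e^{\lambda_i/C}-1}{e}\ge\frac{\lambda_i}{eC}.\qquad∎$$

## Appendix C: Proof of Lemma 3

For $S\subseteq\mathcal V$, let $E(S)$ be the set of edges inside $S$. Charging each edge to its lower-priority end in (1) gives

$$\sum_{i\in S}\lambda_i^2+\sum_{\{i,j\}\in E(S)}\lambda_i\lambda_j\le\lambda(S).\tag{4}$$

Consider any moment of a run. For every integer $t$, let $U_t=\{i:b_i\ge t\}$. Under the current bases, put $a_{ij}=\Pr(\ell_j\ge\ell_i-1)$. Then $a_{ij}=0$ unless $b_j\ge b_i-w$, and

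$$a_{ij}+a_{ji}=1+\Pr(|\ell_i-\ell_j|\le1)\le\kappa.$$

Let $t\ge1$ and $i\in U_t$. Just before its last increase, link $i$ had base $b_i-1$ and load greater than $C$. No other base has decreased since then, so

$$C<\lambda_i+\sum_{j\in\mathcal N_i\cap U_{t-w}}\lambda_ja_{ij}.\tag{5}$$

In particular, $\lambda(U_{t-w})>C$ whenever $U_t\ne\emptyset$. Multiplying (5) by $\lambda_i$, summing over $U_t$, and applying (4) to $U_{t-w}$, we also obtain

$$C\lambda(U_t)\le\kappa\lambda(U_{t-w})\qquad(t\ge1).$$

If $U_{mw+1}$ were nonempty, these two facts and $\lambda(\mathcal V)\le N$ would give

$$C<\lambda(U_{(m-1)w+1})\le(\kappa/C)^mN\le C,$$

a contradiction. ∎

## Appendix D: Proof of Theorem 1

We apply Lemmas 2 and 3. For (a), take $w=1$, $C=2N^{1/L}$ and $m=L-1$. Then $\kappa=2$ and $(C/\kappa)^m=N^{1-1/L}\ge N/C$.

For (b), take $w=\lceil6/\varepsilon\rceil$ and $C=1+\varepsilon$. Then $\kappa\le1+\varepsilon/2$, so $C/\kappa\ge1+\varepsilon/3\ge e^{\varepsilon/4}$. Hence $m=\lceil4\varepsilon^{-1}\ln N\rceil$ is admissible, and $(m+1)w=O(\varepsilon^{-2}\log N)$. ∎

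## Appendix E: Proof of Theorem 2

Assume $\theta>0$ and put $x=\theta/4$. Let $c_i$ be a median of the codeword of link $i$, conditioned on its success. Then $i$ succeeds with a codeword at most $c_i$ with probability at least $x$. The same holds for codewords at least $c_i$.

If every internal link had a child with a strictly smaller median, some path from the root would carry $L+1$ distinct codewords. Hence there is an internal link $i$ with $c_j\ge c_i$ for all of its $d$ children $j$.

For a child $j$, run the protocol on the subtree of $j$ alone, with the same choices of codewords. Let $F_j$ be the event that $j$ survives this isolated run with a codeword at least $c_i$. The events $F_j$ are independent.

On the subtree of $j$, the full run and the isolated run coincide unless $j$ hears a tone from $i$ while still contending. This has two consequences. First, if $j$ survives the full run, it survives the isolated run, so $\Pr(F_j)\ge x$. Second, suppose that $F_j$ occurs and that $i$ has a codeword at most $c_i$. By Lemma 1, $j$ cannot hear $i$ while contending. So $j$ survives the full run, and $i$ does not succeed. Therefore

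$$x\le(1-x)^d\le e^{-xd}.$$

If $x>(\ln d)/d$, the right side would be less than $1/d<x$. Thus $x\le(\ln d)/d$. ∎

## Appendix F: Proof of Theorem 3

Call an alarm of link $i$ *false* if $\rho_i\le C$ in the slot in which it is raised. While $b_i$ is unchanged, $\rho_i$ cannot decrease. So at a false alarm, by Lemma 2, each of the $n$ counted slots had conditional success probability at least $\lambda_i/(eC)$.

Fix a link, a value of its base, and $n$. Starting when the base takes that value, the number of successes minus the sum of their conditional probabilities is a martingale. Given the past, each increment lies in an interval of length one. By (3) and the Azuma–Hoeffding inequality, a false alarm occurs at count $n$ with probability at most $\delta/(2n^2NL)$. Summing over $n$, the $N$ links and the at most $L$ base values, there is no false alarm with probability at least $1-\delta$.

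On that event, every alarm calls for a valid step of Algorithm 1. Simultaneous steps can be performed one after another, since raising one base does not decrease any other load. By Lemma 3, no alarm occurs at base $mw$. Hence each link raises at most $mw<L$ alarms. After the last one, (3) fails for every $n$, so $\liminf S/n\ge\lambda_i/(eC)$. ∎

## Appendix G: Proof of Theorem 4

Set

$$K=2^W,\quad d=16K^2,\quad r=\frac{\theta}{dK(K+1)},\quad\eta=\frac rK,\quad\mu=\Big\lceil\frac{2K}{\eta^2}\Big\rceil,$$

$$g=2W+2,\qquad A=2d\mu^K,\qquad n=8KA^g.$$

### A. Construction of the Network

Take layers $V_0,\dots,V_K$ with $|V_s|=n\mu^s$. Then $N\le2n\mu^K$. Since $\log\mu=O(W+\log(1/\theta))$, the size is as claimed. For all $s<t$, each link of $V_t$ makes $d$ independent uniform choices in $V_s$, and each choice creates an edge.

Fix $s<t$ and sets $X\subseteq V_s$, $Y\subseteq V_t$ with

$$|X|=|V_s|/K,\qquad|Y|=|V_t|/K.\tag{6}$$

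The number of edges between $X$ and $Y$ is binomial with mean $16K|Y|=16|V_t|$. By the Chernoff bound, it is below $8K|Y|$ with probability at most $e^{-2|V_t|}$. For given $s,t$ there are at most $4^{|V_t|}$ pairs $X,Y$. So the probability that any pair has too few edges is at most $K^2(4/e^2)^n<1/2$.

Count two parallel edges as a cycle of length 2. The expected number of cycles of length $l$ is at most $N^l(d/n)^l\le A^l$. Hence the expected number of cycles of length at most $g$ is at most $2A^g$. With probability at least $3/4$, there are at most $8A^g=n/K$ of them.

Fix an outcome with both properties, and delete one edge from each short cycle. Since $|Y|\ge n/K$, the resulting simple graph $\mathcal G$ satisfies:

- **(P1)** It has no cycle of length at most $2W+2$.
- **(P2)** Any sets $X,Y$ as in (6) are joined by at least $(8K-1)|Y|$ edges.

Ordering the links by layer gives $\Delta_{\mathsf{sp}}\le dK$. The layers are independent sets, so the uniform rate $1/(K+1)$ lies in $\Lambda_{\mathsf{opt}}$. Therefore the uniform rate $r$ lies in $(\theta/\Delta_{\mathsf{sp}})\Lambda_{\mathsf{opt}}$. Suppose that a protocol with $M+B\le W$ supports it.

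### B. Two Layers with the Same Transcript

The *transcript* $h_j\in\{0,1\}^M$ of link $j$ has a 1 in position $\tau$ if some link of $\{j\}\cup\mathcal N_j$ sends a tone in mini-slot $\tau$. Each action of $j$ is determined by $Z$, $\omega_j$ and the transcript so far.

There are at most $K$ pairs $(z,h)$. Hence we can give each link $j$ a *type* $(z,h)$ such that

$$\Pr(Z=z,\ h_j=h,\ j\text{ succeeds})\ge\eta.$$

Each layer has a type held by at least a fraction $1/K$ of its links, and there are $K+1$ layers. So there are $s<t$ and sets $X,Y$ as in (6) whose links all have the same type $(z,h)$. From now on, condition on $Z=z$. For each $j\in X\cup Y$, the event $E_j=\{h_j=h,\ j\text{ succeeds}\}$ has probability at least $\eta$.

Say that $j$ *needs* a neighbor $i$ if, in some mini-slot, $i$ is the only link of $\{j\}\cup\mathcal N_j$ that sends a tone. In any run, $j$ needs at most $M$ neighbors. Call an edge between $i\in X$ and $j\in Y$ *good* if

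$$\Pr(j\text{ needs }i\mid E_j)\le1/2.$$

At each $j\in Y$, at most $2M\le K$ edges to $X$ are not good. By (P2), there are at least $|Y|\ge\mu|X|$ good edges. Fix a link $i\in X$ with at least $\mu$ good edges.

### C. Forcing a Collision

Let $a\in\{0,1\}^M$ satisfy $a\le h$ coordinatewise. In the *forced run*, link $i$ sends the tones $a$ regardless of what it hears. All other links follow the protocol with their original random variables. We use three facts.

First, if $i$ sends $a$ in the real run, all other links behave identically in the two runs.

Second, in the forced run the transmit decisions of the neighbors of $i$ are independent. Indeed, by induction on the mini-slots, the decision of $j$ depends only on the private variables within distance $M$ of $j$ in $\mathcal G-i$. By (P1), these balls are disjoint for distinct neighbors of $i$.

Third, let $j\in\mathcal N_i$, and suppose that in the real run $h_j=h$ and $j$ does not need $i$. We claim that $j$ behaves identically in the two runs. We show by induction on $\tau$ that every link within distance $M-\tau$ of $j$ in $\mathcal G-i$ has the same first $\tau$ transcript bits in both runs. This is trivial for $\tau=0$. Given it for $\tau-1$, all links within distance $M-\tau+1$ act identically in mini-slot $\tau$. There are two cases.

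- A link other than $j$ within distance $M-\tau$ is not adjacent to $i$, by (P1). Its next transcript bit is therefore unchanged.
- For $j$ itself, the tones of $(\{j\}\cup\mathcal N_j)\setminus\{i\}$ already produce the bit $h(\tau)$, because $j$ does not need $i$. Adding $a(\tau)\le h(\tau)$ does not change it.

This proves the claim.

By the third fact, the other end of each good edge at $i$ transmits in the forced run with probability at least $\eta/2$. By the first two facts,

$$\Pr(i\text{ sends }a\text{ and succeeds})\le(1-\eta/2)^\mu.$$

On $E_i$, link $i$ sends some $a\le h$, and there are at most $K$ such words. Therefore

$$\eta\le Ke^{-\eta\mu/2}<\frac{2K}{\eta\mu}\le\eta,$$

a contradiction. ∎

## Appendix H: Proof of Theorem 5

### A. Construction of the Network

We first define a bipartite graph $H_0$. For $1\le t\le T$ and $0\le s\le k-1$, it has an edge joining $x_{t-s}$ and $y_{t+s}$. Call $t$ the *time* of this edge. The graph is simple, has maximum degree at most $k$, and has $n_E=kT$ edges and $n_V=2(T+k-1)$ vertices.

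Adjacent edges have different times. The edge indexed by $(t,s)$ meets at most $s$ earlier edges at $x_{t-s}$, and at most $k-1-s$ at $y_{t+s}$. Since $\gamma>2/k$, we can fix $T$ and $\varepsilon\in(0,1)$ such that

$$\gamma n_E\ge(1+3\varepsilon)n_V.\tag{7}$$

Let $n=\lfloor\sqrt{N/n_E}\rfloor$. Form $H$ by replacing each vertex of $H_0$ with $n$ copies, and each edge with an independent uniformly random perfect matching. Edges inherit their times.

Let $\delta\le1/4$, $1\le u\le\delta n$ and $m=\lceil(1+\varepsilon)u\rceil$, so that $m\le n/2$. Any $m$ given pairs of vertices are all edges with probability at most $(2/n)^m$. So the probability that some $u$ vertices span at least $m$ edges is at most

$$\Big(\frac{en_Vn}{u}\Big)^u\Big(\frac{eu^2}{2m}\Big)^m\Big(\frac2n\Big)^m\le\big(e^2n_V(e\delta)^\varepsilon\big)^u.$$

Fix $\delta>0$, independently of $n$, so small that this is at most $3^{-u}$. Summing over $u$, we can choose $H$ so that none of these events occurs. Then:

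- **(P3)** Every set $F$ of at most $\delta n/2$ edges covers at least $|F|/(1+\varepsilon)$ vertices.

The links of the network are the $n_En^2\le N$ pairs $(f,a)$, where $f$ is an edge of $H$ and $a\in\{1,\dots,n\}$ is a label. Links $(f,a)$ and $(f',a')$ interfere if $a\ne a'$ and the edges $f,f'$ are equal or adjacent.

The links with a given label are independent, so the uniform rate $1/n$ lies in $\Lambda_{\mathsf{opt}}$. The links over a given edge form a clique. If links are ordered by time, each link and its higher-priority neighbors lie over at most $k$ edges. Hence $\Delta_{\mathsf{sp}}\le k$.

### B. Bound on the Throughput

Suppose that a protocol supports the uniform rate $\gamma/n$. Using independent coins, *mark* some of the successful links, so that each link is marked with probability exactly $\gamma/n$. Let $F_a$ be the set of edges $f$ such that $(f,a)$ is marked. Then

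$$\mathbb E\sum_a|F_a|=\gamma n_En.\tag{8}$$

Marked links do not interfere, so the sets $F_a$ cover pairwise disjoint sets of vertices. We bound the sum in three parts.

*Small sets.* By (P3), the sets with $|F_a|\le\delta n/2$ contribute at most $(1+\varepsilon)n_Vn$.

*Rare values of $Z$.* Put $\zeta=\varepsilon n_V/n_E$, and call $z$ *rare* if $\Pr(Z=z)<\zeta2^{-B}$. Rare values have total probability at most $\zeta$, and $\sum_a|F_a|\le n_En$ always. So they contribute at most $\varepsilon n_Vn$ to (8).

*Large sets.* If $z$ is not rare, then $\Pr(f\in F_a\mid Z=z)\le2^B/(\zeta n)$. Given $Z$, whether a link is marked depends only on the private variables within distance $M+1$ of it, even if arbitrary messages are allowed. Hence the events $f\in F_a$ and $f'\in F_a$ are conditionally independent unless $f$ and $f'$ are within distance $2M+2$ in the line graph of $H$. For each $f$, there are at most $D=(2k)^{2M+2}$ such edges $f'$. Summing over pairs,

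$$\mathbb E\big[|F_a|^2\,\mathbf 1_{\{Z\text{ not rare}\}}\big]\le n_E\big(D+n_E2^B/\zeta\big).$$

A set with $|F_a|>\delta n/2$ satisfies $|F_a|\le2|F_a|^2/(\delta n)$. Summing over the $n$ labels, the remaining contribution to (8) is at most $(2n_E/\delta)(D+n_E2^B/\zeta)$.

Combining the three parts with (7) and (8) gives

$$\varepsilon n_Vn\le\frac{2n_E}{\delta}\Big((2k)^{2M+2}+\frac{n_E2^B}{\zeta}\Big).$$

Thus $\sqrt N=O_{k,\gamma}\big((2k)^{2(M+B)}\big)$, which is the claim. ∎

## Appendix I: Proof of Theorem 6

Write $\boldsymbol\lambda$ as a mixture of independent sets $I_0,\dots,I_N$ with probabilities $\pi_0,\dots,\pi_N$. Let

$$\beta=\varepsilon/4,\qquad T=\lceil\beta^{-1}\ln(N/\beta)\rceil,\qquad l=\lceil\log(N+1)\rceil.$$

Each link $i$ independently draws an $l$-bit *proposal* $c_i$ with law $\boldsymbol\pi$. It also draws an independent *head start* $g_i$ with $\Pr(g_i\ge t)=(1-\beta)^t$ for integers $t\ge0$, and truncates it at $T$. The protocol has two phases, each with mini-slots numbered from zero.

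*Phase 1.* Link $i$ sends a single tone. It does so in mini-slot $T-g_i$, or one mini-slot after it first hears a tone, whichever comes first. It is a *source* if it heard nothing before sending. Its sending time is

$$\tau_i=\min_u\{T-g_u+\operatorname{dist}(i,u)\}\le T.\tag{9}$$

The sending times of neighbors differ by at most one. Every non-source $i$ has a neighbor $j$ with $\tau_j=\tau_i-1$.

*Phase 2.* Link $i$ sends an $l$-bit word $\hat c_i$. For $0\le s<l$, it sends a tone in mini-slot $\tau_i+3s$ exactly when bit $s$ of $\hat c_i$ is 1. A source uses $\hat c_i=c_i$. A non-source sets bit $s$ to 1 exactly when it hears a tone in mini-slot $\tau_i+3s-1$.

The only neighbors that can send in that mini-slot are those with $\tau_j=\tau_i-1$, and they are then sending their own bit $s$. So a non-source sends the bitwise OR of the words of these neighbors. Finally, link $i$ transmits data if $\hat c_i\le N$ and $i\in I_{\hat c_i}$. The two phases take at most $2T+3l+1$ mini-slots.

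We claim that if (9) has a unique minimizer $u$, then $\hat c_i=c_u$. We use induction on $\tau_i$. If $i$ is a source, then $u=i$ and the claim holds. Otherwise, let $j$ be any neighbor with $\tau_j=\tau_i-1$. Every minimizer for $j$ is also a minimizer for $i$, so $u$ is the unique minimizer for $j$. All these neighbors therefore send $c_u$, and so does $i$.

Now fix $i$, and first consider untruncated head starts. For $u$ in the component of $i$, put $X_u=g_u-\operatorname{dist}(i,u)$ and $Y_u=\max_{v\ne u}X_v$, where an empty maximum is $-\infty$. Conditioning on the other head starts, the geometric law gives

$$\Pr(X_u\ge Y_u+3)\ge(1-\beta)^3\Pr(X_u\ge Y_u).$$

As $u$ varies, the events on the left are disjoint, and those on the right cover the probability space. So some $u$ has $X_u\ge Y_u+3$ with probability at least $1-3\beta$. Truncation changes some head start with probability at most $Ne^{-\beta T}\le\beta$.

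Hence, with probability at least $1-\varepsilon$, one link $u$ minimizes (9) by a margin of at least 3. It is then also the unique minimizer for every neighbor of $i$. By the claim, $i$ and all its neighbors use the independent set $I_{c_u}$, so $i$ succeeds whenever $i\in I_{c_u}$. Proposals are independent of head starts, so this has conditional probability $\lambda_i$. ∎
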